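# A sharp PAC-Bayes bound for L2 regularization and its critical weight decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Casado, Ortega, Pérez and Masegosa (2024) bound the cumulant generating function of a Lipschitz loss by a multiple of the squared parameter norm. From this they obtain a norm-based PAC-Bayes bound and a posterior with weight decay. We determine how far both can be improved for losses with sub-Gaussian increments.

If the prior has log-Sobolev constant $\sigma^2$ and the increments have variance proxy $v$, the generalization gap of a posterior exceeds that of the prior by at most $(\frac12+o(1))\sigma\sqrt{v/n}\,KL$, in every dimension. We construct Gaussian posteriors that attain the constant $\frac12$.

A phase transition follows. With more than one quarter of the prescribed weight decay, the posterior retains a bounded amount of information about the sample whenever the population risk is convex. With less than one quarter, it can retain order $n$ nats of pure noise, and its worst-case gap grows by a factor of order $n$.

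## 1 Introduction

PAC-Bayes theory certifies a randomized predictor through its divergence from a distribution fixed before training (McAllester, 1999; Catoni, 2007). Let $D=(x_1,\dots,x_n)\sim\nu^n$, and let $\ell(\theta,x)$ be a loss on $\theta\in\mathbb R^d$ that is integrable in $x$. The *population risk* is $L(\theta)=\mathbb E_\nu\ell(\theta,X)$ and the *empirical risk* is $\hat L(\theta,D)=\frac1n\sum_i\ell(\theta,x_i)$. We write
$$gen(\theta,D)=L(\theta)-\hat L(\theta,D),\qquad gen(\rho,D)=\mathbb E_\rho[gen(\theta,D)].$$
A PAC-Bayes bound controls $gen(\rho,D)$ for all *posteriors* $\rho$ at once, in terms of their divergence $KL(\rho|\pi)$ from a *prior* $\pi$. We only consider posteriors with finite divergence.

### Norm-based bounds for unbounded losses

Casado et al. (2024) show how to use a different bound on the cumulant generating function (CGF) of each model. One of their applications concerns losses that are Lipschitz in the parameter. We keep their Lipschitz constant and also record the variance proxy of the increments. A variable $Y$ is *$v$-sub-Gaussian* if $\log\mathbb Ee^{\lambda(Y-\mathbb EY)}\le v\lambda^2/2$ for all real $\lambda$.

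**Assumption 1.** There are $0<v\le M$ such that every $\ell(\cdot,x)$ is $\sqrt M$-Lipschitz and every increment $\ell(\theta,X)-\ell(\theta',X)$ is $v\|\theta-\theta'\|^2$-sub-Gaussian. We set $\kappa:=M/v$.

By Hoeffding's lemma, the Lipschitz condition alone gives Assumption 1 with $v=M$. If $\ell(0,\cdot)$ is constant, the CGF of the centered loss is at most
$$\psi(\theta,\lambda):=\tfrac12v\lambda^2\|\theta\|^2 .$$
Linear losses show that this coefficient cannot be lowered.

**Theorem 1** (Casado et al., 2024, Corollaries 13 and 14). *Let $\ell\ge0$ satisfy Assumption 1, with $\ell(0,\cdot)$ constant. For any prior $\pi$, with probability at least $1-\delta$, every $\rho$ satisfies*
$$gen(\rho,D)\le\sqrt{2v\,\mathbb E_\rho\|\theta\|^2\;\frac{KL(\rho|\pi)+\log\frac n\delta}{n-1}}.$$

At fixed $\lambda$, the minimizer of the underlying bound uses $\psi$ as a regularizer (their Proposition 12). It belongs to the family
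$$\rho_a(\theta)\propto\pi(\theta)\exp\big\{-n\lambda\hat L(\theta,D)-a\,n\,\psi(\theta,\lambda)\big\},\qquad a>0. \tag{1}$$
Up to replacing $n-1$ by $n$, their recipe prescribes $a=1$. The coarser CGF bound $2M\lambda^2\|\theta\|^2$ that they work with gives $a=4\kappa$.

We ask two questions. How much smaller can the bound of Theorem 1 be made for Gaussian and similar priors? How small can $a$ be before $\rho_a$ overfits?

Several lines of work are close to these questions. Miyaguchi (2019) integrates gradient bounds along paths of posteriors, and Haddouche et al. (2024) use Poincaré and log-Sobolev inequalities in parameter space. Transport bounds also exploit Lipschitz continuity, typically through union or covering arguments (Amit et al., 2022; Haddouche and Guedj, 2023; Beck et al., 2026).

For Gibbs posteriors, Aminian et al. (2021) express the expected gap as a symmetrized information. Raginsky et al. (2017) bound it through the log-Sobolev constant of the *empirical* Gibbs measure, which can be exponentially large for non-convex losses. To our knowledge, no earlier result identifies the optimal constant in the first question or a threshold in the second.

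### Overview and Contributions

Section 3 answers the first question. Theorem 5 is a bound with leading term $\frac12\sigma\sqrt{v/n}\,KL$, and Theorem 7 constructs an example attaining it in dimension $O(KL)$. More generally, we find the exact first-order trade-off between the expected gap, the average divergence $K$ and the mutual information $I$. It is
$$2\sigma\sqrt{v/n}\;\sqrt I\,\big(\sqrt K-\sqrt I\big),$$
which is largest at $I=K/4$.

Section 4 compares these results with Theorem 1. For Gaussian posteriors the dimension no longer multiplies the divergence, and the term that remains can be divided by exactly four.

Section 5 answers the second question: the critical value in (1) is $a=\frac14$.

Section 2 presents the main tool, and Appendix A contains the longer proofs.

## 2 Preliminaries

**Definition 2.** A probability density $\pi$ on $\mathbb R^d$ satisfies $\mathrm{LSI}(\sigma^2)$ if, for every Lipschitz $f$, the function $e^f$ is $\pi$-integrable and the law $\pi_f\propto e^f\pi$ obeys
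$$KL(\pi_f|\pi)\le\tfrac{\sigma^2}2\,\mathbb E_{\pi_f}\|\nabla f\|^2 .$$

This log-Sobolev inequality holds whenever $\pi$ is a log-concave function times $e^{-\|\theta\|^2/2\sigma^2}$ (Bakry and Émery, 1985; Bobkov and Ledoux, 2000). By Herbst's argument, it makes every 1-Lipschitz function $\sigma^2$-sub-Gaussian under $\pi$ (Ledoux, 2001). We also use the Donsker–Varadhan formula
$$\log\mathbb E_\pi e^f=\sup_\rho\{\mathbb E_\rho f-KL(\rho|\pi)\},$$
whose maximizer is $\pi_f$.

For the rest of this section the data space is finite and $\sigma=v=1$, so that $M=\kappa$. Put
$$H_D(\theta):=\sqrt n\,\big(gen(\theta,D)-gen(\pi,D)\big).$$
To obtain high-probability statements, we let $D$ have any law $Q$ with $KL(Q|\nu^n)\le t$. An *algorithm* is a family of posteriors $(\rho_D)$ indexed by the support $\Omega$ of $Q$. It induces a joint law $P$ of $(\theta,D)$. Define
$$G:=\mathbb E_PH_D(\theta),\qquad K:=\mathbb E_QKL(\rho_D|\pi).$$

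Let $S$ contain each index $1,\dots,n$ independently with probability $q$, independently of $(\theta,D)$. Write $D_S=(x_i)_{i\in S}$ and $\rho_D^S=\mathbb E_Q[\rho_D\mid D_S]$. The chain rule splits the divergence as
$$K=I_q+s_q,\qquad I_q:=\mathbb E\,KL(\rho_D|\rho_D^S),\qquad s_q:=\mathbb E\,KL(\rho_D^S|\pi).$$
Conditioning on a random subsample was used in generalization bounds by Negrea et al. (2019). Our use of it is closer to the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012): a small subsample nearly determines the gradient of $H_D$.

Let $P_S=\mathbb E_P[\,\cdot\mid\theta,D_S]$. This is an orthogonal projection on $L^2(P;\mathbb R^d)$, whose norm we denote by $\|\cdot\|_P$.

**Lemma 3.** *Under Assumption 1, for every algorithm and every $q\in(0,\frac15]$,*
$$\mathbb E_S\|\nabla H-P_S\nabla H\|_P^2\le\frac{4\kappa}q,\qquad \mathbb E_S\|P_S\nabla H\|_P^2\le2(1+5q)(I_q+t+2\kappa).$$

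Our main tool involves the function
$$U(I,s):=2\sqrt{I(I+s)}-2I,\qquad I,s\ge0 .$$
It is nonnegative, concave, nondecreasing in each argument, and at most $(I+s)/2$.

**Lemma 4.** *Let Assumption 1 hold and let $\pi$ satisfy $\mathrm{LSI}(1)$. For $\eta\in(0,1]$ and $q=\eta/5$, every algorithm satisfies*
$$G\le U(I_q+t+2\kappa,\ s_q)+\eta K+\frac{58\kappa}{\eta^4}+\frac{4t}\eta .$$

The proof maximizes the difference between $G$ and the first two terms over all algorithms. The Euler–Lagrange equation, Lemma 3 and the log-Sobolev inequality then force the maximizer to have bounded divergence.

## 3 A sharp bound for log-Sobolev priors

We return to arbitrary data spaces and arbitrary $\sigma$ and $v$.

**Theorem 5.** *Let Assumption 1 hold and let $\pi$ satisfy $\mathrm{LSI}(\sigma^2)$. For any $\eta\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $D\sim\nu^n$, every $\rho$ satisfies*
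$$gen(\rho,D)-gen(\pi,D)\le\sigma\sqrt{\frac vn}\left[\Big(\frac12+\eta\Big)KL(\rho|\pi)+\frac{60\kappa}{\eta^4}+\frac5\eta\log\frac1\delta\right].$$

In expectation we can say more. For a Markov kernel $D\mapsto\rho_D$, let $K=\mathbb E\,KL(\rho_D|\pi)$, and let $I\le K$ be the mutual information between $D$ and $\theta\sim\rho_D$.

**Theorem 6.** *Under the assumptions of Theorem 5, every kernel with $K<\infty$ satisfies*
$$\mathbb E\,gen(\rho_D,D)\le\sigma\sqrt{\frac vn}\Big[2\sqrt I\big(\sqrt K-\sqrt I\big)+63\,\kappa^{1/5}(K+\kappa)^{4/5}\Big].$$

Both leading terms are optimal, the second one at every ratio $I/K\in(0,1)$.

**Theorem 7.** *For all $\tau,\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $\sigma,v>0$ and $C\le K\le n/C$. Then there are a dimension $d\le CK$, a data distribution, a loss $\ell\ge0$ and posteriors $\rho_D=N(\mu_D,\sigma^2\mathrm{Id})$ such that, with $\pi=N(0,\sigma^2\mathrm{Id})$:*

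1. *Assumption 1 holds with $\kappa\le C$, and both $L$ and $\ell(0,\cdot)$ are constant.*
2. *$KL(\rho_D|\pi)=K$ for every $D$, and $|I-\tau^2K|\le\varepsilon K$.*
3. *In expectation, and also with probability at least $1-\varepsilon$, both $gen(\rho_D,D)$ and $gen(\rho_D,D)-gen(\pi,D)$ are at least*
$$(1-\varepsilon)\,2\tau(1-\tau)\,\sigma\sqrt{v/n}\;K .$$

Taking $\tau=\frac12$ shows that the constant $\frac12$ in Theorem 5 cannot be lowered, whatever function of $\kappa$ and $\delta$ is added to the bound.

The example explains the shape of Theorem 6. Take $\sigma=v=1$ and $e^{b^2/2}$ nearly orthogonal directions. A draw from the prior already reaches height about $b$ along some of them, and the loss is flat up to that height. Beyond it, each direction carries a ramp with an independent random slope.

The posterior travels a distance $r=\sqrt{2K}$ along the direction with the best empirical slope, which is about $b/\sqrt n$. Only the last $r-b$ of this distance lowers the empirical risk. The gap is therefore about $b(r-b)/\sqrt n$, while $I\approx b^2/2$. Ramps along nearly orthogonal directions appear in Feldman (2016), and the slopes form a random energy model (Derrida, 1981).

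## 4 Relation with previous bounds

For $\pi=N(0,\sigma^2\mathrm{Id})$ and $\rho=N(\mu,\sigma^2\mathrm{Id})$ we have $\mathbb E_\rho\|\theta\|^2=\sigma^2(2KL+d)$. The bound of Theorem 1 is then at least
$$\sigma\sqrt{v/n}\,\sqrt{4\,KL^2+2d\,KL}. \tag{2}$$
Theorem 5 gives the following in the same setting.

**Corollary 8.** *Let Assumption 1 hold, with $\ell(0,\cdot)$ constant and $\pi=N(0,\sigma^2\mathrm{Id})$. For $\eta\in(0,1]$, with probability at least $1-2\delta$, every $\rho$ satisfies*
$$gen(\rho,D)\le\sigma\sqrt{\frac vn}\left[\Big(\frac12+\eta\Big)KL(\rho|\pi)+\sqrt{2d\log\tfrac1\delta}+\frac{60\kappa}{\eta^4}+\frac5\eta\log\frac1\delta\right].$$

*Proof.* Jensen's inequality with weights proportional to $\|\theta\|\pi(\theta)$ shows that $\mathbb E_\pi\ell(\theta,X)$ is sub-Gaussian with proxy $v(\mathbb E_\pi\|\theta\|)^2\le v\sigma^2d$. Apply Chernoff's bound to $gen(\pi,D)$ and add Theorem 5. ∎

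The dimension now multiplies only the confidence term, and the term $2\,KL$ in (2) has become $\frac12KL$. By Theorem 7, Gaussian posteriors allow no further gain in this coefficient.

The usual route through an exponential moment (Alquier et al., 2016) does not directly give this constant. A coefficient $1/c$ would require a bound on $\mathbb E_\pi\mathbb E_{\nu^n}e^{cH_D(\theta)}$. Take $\ell(\theta,x)=x\theta$, with $x$ a random sign and $\pi=N(0,1)$. The moment is then $\mathbb E\exp\{c^2(\sum_ix_i)^2/2n\}$, which grows exponentially in $n$ for every $c>1$ by inequality (5) in the appendix.

Some remainder of order $\kappa$ is also necessary. For $\ell=\langle x,\theta\rangle$ with $x$ uniform on $\{\pm1\}^\kappa$ and a standard Gaussian prior, $\sup_\rho\{\mathbb E_\rho H_D-\frac12KL(\rho|\pi)\}$ has expectation $\kappa$.

**Remark 9.** In Theorem 7 the ratio $\kappa$ does not depend on $n$ or $K$, but it grows as $\varepsilon\to0$. If only the Lipschitz constant is known, so that $v=M$, the best constant in Theorem 5 lies between $\frac1{2\sqrt2}$ and $\frac12$. The lower bound is proved at the end of Appendix A.

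## 5 The critical weight decay

We now apply these results to the posteriors (1). Their data-free counterpart is
$$\bar\pi(\theta)\propto\pi(\theta)\exp\{-n\lambda L(\theta)-a\,n\,\psi(\theta,\lambda)\}.$$
We assume that the population risk is convex, but the individual losses and the empirical risk may be non-convex. Fitting pure noise, where $L$ is constant, is a special case. Below, $I$ is the mutual information between $D$ and $\theta\sim\rho_a$.

**Theorem 10.**

*(i) Let $a>\frac14$ and $\eta=\min\{1,\frac12(\sqrt a-\frac12)\}$. Suppose that Assumption 1 holds, $L$ is convex and $\pi$ is a log-concave density. For all $n$, $d$ and $\lambda>0$, with probability at least $1-\delta$,*
$$KL(\rho_a|\bar\pi)\le n\lambda\big(gen(\rho_a,D)-gen(\bar\pi,D)\big)\le\frac{60\kappa}{\eta^5}+\frac5{\eta^2}\log\frac1\delta .$$
*In particular, $I\le n\lambda\,\mathbb E\,gen(\rho_a,D)\le65\kappa\eta^{-5}$.*

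*(ii) Let $0<a<\frac14$. There is $C_a$ such that the following holds for all $n\ge C_a$ and $v,\lambda>0$. There are a Gaussian prior in dimension $d\le n$, a data distribution, and a loss $\ell\ge0$ with constant $L$ satisfying Assumption 1 with $\kappa\le C_a$, for which*
$$I\ge n/C_a,\qquad n\lambda\,\mathbb E\,gen(\rho_a,D)\ge n/C_a .$$
*Moreover, $n\lambda\,gen(\rho_a,D)\ge n/C_a$ with probability at least $0.99$.*

*Proof.* In both parts $\rho_a\propto\bar\pi\,e^{n\lambda\,gen(\cdot,D)}$. Hence $\rho_a$ maximizes $n\lambda\,gen(\rho,D)-KL(\rho|\bar\pi)$.

(i) Let $Y=n\lambda(gen(\rho_a,D)-gen(\bar\pi,D))$. Comparing $\rho_a$ with $\bar\pi$ gives $0\le KL(\rho_a|\bar\pi)\le Y$. The law $\bar\pi$ satisfies $\mathrm{LSI}(\sigma^2)$ with $\sigma^{-2}=anv\lambda^2$. Theorem 5 with prior $\bar\pi$ gives
$$\sqrt a\,Y\le(\tfrac12+\eta)Y+60\kappa\eta^{-4}+5\eta^{-1}\log\tfrac1\delta .$$
Since $\sqrt a-\frac12-\eta\ge\eta$, the first claim follows. For the second, integrate the tail and use $\mathbb E\,gen(\bar\pi,D)=0$ and $I\le\mathbb E\,KL(\rho_a|\bar\pi)$.

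(ii) Fix $a'\in(a,\frac14)$, and put $c=1/\sqrt{a'}>2$ and $\sigma^{-2}=a'nv\lambda^2$. Choose $\varepsilon\le0.01$ with $\Delta:=(1-\varepsilon)c/2-1>0$. Take the example of Theorem 7 with $\tau=\frac12$ and $K=n/C$, which is allowed for $n\ge C^2$.

Let the prior in (1) be the centered Gaussian with precision $(a'-a)nv\lambda^2$. Since $L$ is constant, $\bar\pi=N(0,\sigma^2\mathrm{Id})$. Also $n\lambda\sigma\sqrt{v/n}=c$. Comparing $\rho_a$ with the posterior $\rho_D$ of the example gives
$$n\lambda\,gen(\rho_a,D)\ge n\lambda\,gen(\rho_D,D)-K .$$
The right side is at least $\Delta K$, both in expectation and with probability $0.99$.

The proof of Theorem 7 also shows that every $\ell(\theta,X)$ is $2\sigma^2vK$-sub-Gaussian. The Donsker–Varadhan formula, used as in Xu and Raginsky (2017), then gives $n\lambda\,\mathbb E\,gen(\rho_a,D)\le2c\sqrt{KI}$. Hence $I\ge\Delta^2K/(4c^2)$. ∎

Part (i) covers the posterior of Casado et al. under their Lipschitz assumption alone. For convex $L$ and log-concave $\pi$, its expected gap is $O(1/(n\lambda))$, with no norm, dimension or divergence in the bound. As $a$ falls below $\frac14$, the worst-case gap jumps from order $1/(n\lambda)$ to at least order $1/\lambda$.

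## 6 Conclusion

Under a log-Sobolev prior, the worst-case gap of a loss with sub-Gaussian increments is $2\sigma\sqrt{v/n}\,\sqrt I(\sqrt K-\sqrt I)$ to first order. The norm-based PAC-Bayes-Chernoff bound overstates the maximum of this expression by a factor of four, even after its dimension term is removed. The weight decay prescribed by the sharp CGF bound is likewise four times the critical one.

### Limitations and future work

The constants in the remainders are large, so the gain in the leading coefficient matters only for large divergences. Convexity of $L$ is used only to obtain a log-Sobolev inequality for $\bar\pi$. We do not treat the case $a=\frac14$.

Our sharp constants are expressed through $v$. Under the extra restriction $v=M$ we have not determined them. Remark 9 and the proof of Theorem 10 then place the threshold between $\frac18$ and $\frac14$.

## A Proofs

Dividing the parameter by $\sigma$ and the loss by $\sigma\sqrt v$ reduces every statement to the case $\sigma=v=1$, $M=\kappa$. We use this normalization throughout.

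### Proof of Lemma 3

The data space is finite and $\pi$ has a density, so all the losses are differentiable at $\pi$-almost every $\theta$. At such a point put $\zeta_i=\nabla L(\theta)-\nabla\ell(\theta,x_i)$. Then $\nabla H=n^{-1/2}\sum_i\zeta_i$ and $\|\zeta_i\|^2\le4\kappa$. Taking limits of difference quotients shows that, under $\nu$, each $\langle u,\zeta_i\rangle$ is centered and $\|u\|^2$-sub-Gaussian.

Define
$$R_S=\frac1{\sqrt n}\sum_i(\mathbf 1_{i\in S}-q)\zeta_i,\qquad Y_S=\frac1{\sqrt n}\sum_{i\notin S}\zeta_i .$$
For fixed $(\theta,D)$ we have $\mathbb E_S\|R_S\|^2\le4\kappa q$. The vector $q\nabla H+R_S$ is a function of $(\theta,D_S)$. Hence $q\|\nabla H-P_S\nabla H\|_P\le\|R_S\|_P$, which proves the first inequality.

Fix $S$ and $(\theta,D_S)$. Let $k$ be the divergence of the conditional law of $D_{S^c}$ from $\nu^{S^c}$. The Donsker–Varadhan formula gives $\langle u,P_SY_S\rangle\le k+\|u\|^2/2$ for all $u$, so $\|P_SY_S\|^2\le2k$. By the chain rule,
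$$\mathbb Ek=I_q+\mathbb E\,KL\big(Q_{D_{S^c}\mid D_S}\,\big|\,\nu^{S^c}\big)\le I_q+t .$$

Since $(1-q)\nabla H=Y_S+R_S$, the triangle and Cauchy–Schwarz inequalities give
$$(1-q)^2\,\mathbb E_S\|P_S\nabla H\|_P^2\le\Big(\sqrt{2(I_q+t)}+\sqrt{4\kappa q}\Big)^2\le2(1+q)(I_q+t+2\kappa).$$
Finally, $(1+q)/(1-q)^2\le1+5q$ on $[0,\frac15]$, because the left side is convex and the inequality holds at both endpoints. ∎

We next need a bound with a worse constant. Its proof adapts the version of Herbst's argument in Bobkov and Götze (1999).

**Lemma 11.** *Under the assumptions of Lemma 4, every algorithm satisfies $G\le2(K+t+7\kappa)$.*

*Proof.* Adding the two inequalities of Lemma 3 at $q=\frac15$ gives $\|\nabla H\|_P^2\le4(K+t+7\kappa)$ for every algorithm.

Let $\phi(c)=\mathbb E_Q\log\mathbb E_\pi e^{cH_D}$. The algorithm $\rho_D\propto e^{cH_D}\pi$ has average divergence $K_c=c\phi'(c)-\phi(c)$. The log-Sobolev inequality gives $K_c\le2c^2(K_c+t+7\kappa)$. Thus $K_c\le4c^2(t+7\kappa)$ for $0<c\le\frac12$.

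Now $(\phi(c)/c)'=K_c/c^2$ and $\phi(0)=\phi'(0)=0$, so $\phi(\frac12)\le t+7\kappa$. The Donsker–Varadhan formula gives $G/2\le K+\phi(\frac12)$. ∎

### Proof of Lemma 4

Let $A=t+2\kappa$, and define a functional on algorithms by
$$\Psi:=G-U(I_q+A,s_q)-\eta K .$$
We must bound $\sup\Psi$.

*Step 1: a maximizer exists.* Each $H_D$ is $2\sqrt{n\kappa}$-Lipschitz and centered under $\pi$. Sub-Gaussianity under $\pi$ therefore gives $G\le\sqrt{8n\kappa K}$. The algorithm $\rho_D=\pi$ has $\Psi=0$, so we may restrict to $K\le8n\kappa/\eta^2$.

Since $\Omega$ is finite, this set of algorithms is compact for weak convergence. Second moments are bounded on it, because $\|\theta\|$ is sub-Gaussian under $\pi$. Hence $G$ is continuous on it. The functionals $I_q$ and $s_q$ are lower semicontinuous, and $U$ is continuous and nondecreasing. So $\Psi$ attains its maximum.

From now on all quantities refer to a maximizer. Write $p(\theta,D)=\frac{d\rho_D}{d\pi}(\theta)$ and $p^S=\mathbb E_Q[p\mid D_S]$. Set
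$$\alpha=\eta+\partial_1U(I_q+A,s_q),\qquad\beta=\eta+\partial_2U(I_q+A,s_q).$$
Here $\partial_1U\ge0$ and $\partial_2U=\sqrt{(I_q+A)/(K+A)}\le1$. Therefore
$$\alpha,\beta\ge\eta,\qquad\beta^2\ge(1+\eta)^2\,\frac{I_q+A}{K+A}. \tag{3}$$

*Step 2: the Euler–Lagrange equation.* We first show that $p>0$ almost everywhere. Suppose that $p$ vanishes on a set of $\pi\otimes Q$-measure $m>0$, and replace $\rho_D$ by $(1-u)\rho_D+u\pi$. Then $G$ is multiplied by $1-u$, and by convexity neither $I_q$ nor $s_q$ increases.

Write $K=\int\varphi(p)\,d\pi\,dQ$ with $\varphi(p)=p\log p-p+1$. The integrand increases nowhere, and it falls by at least $u\log(1/u)$ where $p=0$. So $\Psi$ increases by at least $\eta mu\log(1/u)-uG$. This is positive for small $u$, a contradiction.

Now replace $p$ by $p(1+u\chi)$, where $\chi$ is bounded and $\mathbb E_{\rho_D}\chi=0$ for each $D$. Then $p^S$ becomes $p^S(1+uP_S\chi)$. At $u=0$, the derivatives of $G$, $K$ and $s_q$ are
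$$\mathbb E_P[\chi H],\qquad\mathbb E_P[\chi\log p],\qquad\mathbb E_P[\chi\,\mathbb E_S\log p^S].$$
Differentiation under the integral is justified because $p\log p$ and $p^S\log p^S$ are integrable. Since $I_q=K-s_q$, stationarity gives constants $c_D$ such that, almost everywhere,
$$H_D(\theta)-c_D=\alpha\log p+(\beta-\alpha)\,\mathbb E_S\log p^S. \tag{4}$$

*Step 3: regularity.* Define a smooth map $F:\mathbb R^\Omega\to\mathbb R^\Omega$ by
$$F(y)=\alpha y+(\beta-\alpha)\,\mathbb E_S\log\mathbb E_Q[e^y\mid D_S].$$
Its Jacobian is $\alpha(1-T_y)+\beta T_y$. Here $T_y$ is the average over $S$ of conditional expectation given $D_S$, under the law proportional to $e^yQ$.

The matrix $T_y$ is stochastic. It is also an average of orthogonal projections, so its eigenvalues lie in $[0,1]$. The Jacobian thus has bounded entries and determinant at least $\eta^{|\Omega|}$. By Cramer's rule its inverse is bounded uniformly in $y$.

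Hadamard's (1906) theorem states that a $C^1$ self-map of a Euclidean space with this property is a diffeomorphism. So $F^{-1}$ exists and is Lipschitz. By (4), $\log p(\theta,\cdot)$ agrees almost everywhere with $F^{-1}\big((H_D(\theta)-c_D)_D\big)$, which is Lipschitz in $\theta$. We use this version and put $w=\nabla_\theta\log p$.

The conditional law of $D$ given $\theta$ is proportional to $p(\theta,\cdot)Q$. Differentiating (4) therefore gives
$$\nabla H=\big(\alpha(1-T)+\beta T\big)w,\qquad T:=\mathbb E_SP_S .$$

*Step 4: the maximizer has bounded divergence.* The operator $T$ is self-adjoint on $L^2(P;\mathbb R^d)$, with spectrum in $[0,1]$. For $z\in[0,1]$, convexity gives
$$(\alpha(1-z)+\beta z)^{-2}\le\alpha^{-2}(1-z)+\beta^{-2}z .$$
Apply the log-Sobolev inequality to each $\rho_D$, and then the spectral theorem:
$$2K\le\|w\|_P^2\le\alpha^{-2}\langle\nabla H,(1-T)\nabla H\rangle_P+\beta^{-2}\langle\nabla H,T\nabla H\rangle_P .$$
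These two inner products are exactly the quantities bounded in Lemma 3. With $q=\eta/5$ and (3), we obtain
$$2K\le\frac{20\kappa}{\eta^3}+\frac{2(K+A)}{1+\eta}.$$
Hence $\eta K\le20\kappa\eta^{-3}+A$, and so $K\le22\kappa\eta^{-4}+t/\eta$. By Lemma 11,
$$\sup\Psi\le G\le2(K+t+7\kappa)\le58\kappa\eta^{-4}+4t/\eta .\qquad∎$$

### Reduction to a finite data space

Choose increasing finite $\sigma$-fields $\mathcal G_k$ that together generate the functions $\ell(\theta,\cdot)$, $\theta\in\mathbb Q^d$. Put $\ell_k(\theta,\cdot)=\mathbb E_\nu[\ell(\theta,\cdot)\mid\mathcal G_k]$, which is a loss on the finite set of atoms of $\mathcal G_k$. It satisfies Assumption 1 with the same constants, by Jensen's inequality.

By martingale convergence and the common Lipschitz constant, $\ell_k(\cdot,x)\to\ell(\cdot,x)$ pointwise for almost every $x$. So, for almost every $D$, the corresponding functions $H^k_D$ converge pointwise to $H_D$. They are dominated by $2\sqrt{n\kappa}\,(\|\theta\|+\mathbb E_\pi\|\theta\|)$.

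### Proof of Theorem 5

Put $t=\log\frac1\delta$, $B=60\kappa\eta^{-4}+5t/\eta$ and
$$Z(D)=\sup_\rho\big\{\mathbb E_\rho H_D-(\tfrac12+\eta)KL(\rho|\pi)\big\}=(\tfrac12+\eta)\log\mathbb E_\pi e^{H_D/(1/2+\eta)} .$$
We must show that $\nu^n(Z>B)\le\delta$.

Suppose first that the data space is finite and that this fails. Let $Q=\nu^n(\cdot\mid Z>B)$, so that $KL(Q|\nu^n)\le t$. The algorithm attaining the supremum has $G-(\frac12+\eta)K>B$. On the other hand, $U(I_q+t+2\kappa,s_q)\le\frac12(K+t+2\kappa)$, so Lemma 4 gives
$$G-(\tfrac12+\eta)K\le\tfrac t2+\kappa+58\kappa\eta^{-4}+4t/\eta\le B .$$
This is a contradiction.

In general, let $Z_k$ be the same quantity for $\ell_k$. Dominated convergence gives $Z_k\to Z$ almost surely. Hence $\nu^n(Z>B)\le\liminf_k\nu^n(Z_k>B)\le\delta$. ∎

### Proof of Theorem 6

Take $Q=\nu^n$ and $t=0$, so that $G=\sqrt n\,\mathbb E\,gen(\rho_D,D)$. Let $s=K-I=KL(\mathbb E\rho_D|\pi)$.

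First let the data space be finite. Since the observations are independent,
$$I(\theta;D_S)=\sum_{i\in S}I(x_i;\theta,D_{S\cap[i-1]})\le\sum_{i\in S}I(x_i;\theta,D_{[i-1]}),$$
where $[i-1]=\{1,\dots,i-1\}$. Averaging over $S$ gives $\mathbb E_SI(\theta;D_S)\le qI$. Hence $I_q\le I$ and $s_q\le s+qI$.

We have $\partial_2U\le1$, and $U(\cdot,s)$ is concave and vanishes at $0$. Therefore
$$U(I_q+2\kappa,s_q)\le U(I,s)+U(2\kappa,s)+qI\le U(I,s)+2\sqrt{2\kappa K}+\eta K/5 .$$
Apply Lemma 4 with $\eta=(\kappa/(K+\kappa))^{1/5}$. Each of $\sqrt{\kappa K}$, $\eta K$ and $\kappa\eta^{-4}$ is at most $\kappa^{1/5}(K+\kappa)^{4/5}$. Since $2\sqrt2+\frac65+58<63$, the claim follows.

In general, apply the finite case to $\ell_k$ and the kernel $\mathbb E[\rho_D\mid\mathcal G_k^{\otimes n}]$. This leaves $s$ unchanged and does not increase $I$ or $K$. By monotonicity, $\mathbb EH_D^k(\theta)$ obeys the stated bound. Since $K<\infty$ implies $\mathbb E\|\theta\|<\infty$, dominated convergence completes the proof. ∎

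### Proof of Theorem 7

We use Kolmogorov's lower exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1). Let $g_1$ be $n^{-1/2}$ times a sum of $n$ i.i.d. centered variables of variance $1$, bounded by $\sqrt3$. For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that
$$\mathbb P(g_1>u)\ge\exp\Big\{-\frac{u^2}{2(1-\gamma)}\Big\}\qquad\text{for }\ 1/c_\gamma\le u\le c_\gamma\sqrt n. \tag{5}$$

*The loss.* Fix a large integer $m$, depending on $\tau$ and $\varepsilon$, and put
$$\gamma=m^{-1/2},\quad r=\sqrt{2K},\quad b=\tau r,\quad h=(1-\tau-2m^{-2})\,r>0,\quad N=\lceil e^{b^2/2}\rceil .$$
We take $C$ large enough that $N\ge m$ and that (5) applies at $u=(1-\gamma)b$. Below, $o(1)$ refers to $K\to\infty$ with $m$ and $\tau$ fixed, uniformly in $n\ge CK$.

Let $d=\lceil4m^4\log N\rceil$. Hoeffding's inequality and a union bound for random sign vectors give unit vectors $z_1,\dots,z_N\in\mathbb R^d$ with $|\langle z_j,z_k\rangle|\le m^{-2}$ for $j\ne k$. Define
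$$u_j(\theta)=\big(\langle z_j,\theta\rangle-b-m^{-2}r\big)_+ .$$
Let $\|u\|_{(m)}$ be the Euclidean norm of the $m$ largest coordinates of $u$, and set
$$\Phi_j(\theta)=\left(\frac{h\,u_j(\theta)}{\max\{h,\|u(\theta)\|_{(m)}\}}-\gamma h\right)_+ .$$

For a set $\mathcal T$ of $m$ indices, consider the closed polyhedron on which these indices give the $m$ largest values of $\langle z_j,\theta\rangle$. On it, $u_j\le\gamma\|u\|_{(m)}$ for $j\notin\mathcal T$, so $\Phi_j=0$ for those $j$.

The remaining coordinates of $\Phi$ are obtained from $(\langle z_j,\theta\rangle)_{j\in\mathcal T}$ by translations, positive parts and projection onto the ball of radius $h$. All these maps are 1-Lipschitz. The Gram matrix of $(z_j)_{j\in\mathcal T}$ has norm at most $\omega^2:=1+1/m$. Cutting any segment into pieces contained in these polyhedra gives
$$\|\Phi(\theta)-\Phi(\theta')\|_2\le\omega\|\theta-\theta'\|,\qquad\|\Phi(\theta)-\Phi(\theta')\|_1\le\omega\sqrt m\,\|\theta-\theta'\| .$$
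Also $\|\Phi\|_2\le h$, $\|\Phi\|_1\le\sqrt m\,h$ and $\Phi(0)=0$.

Let $X$ be uniform on $[-\sqrt3,\sqrt3]^N$. Its coordinates are independent, have variance $1$ and are 1-sub-Gaussian. Take
$$\ell(\theta,x)=\omega^{-1}\big(\sqrt{3m}\,h-\langle x,\Phi(\theta)\rangle\big)\ge0 .$$
Assumption 1 holds with $v=1$ and $\kappa=3m$, and both $L$ and $\ell(0,\cdot)$ are constant. This proves item 1. Every $\ell(\theta,X)$ is $2K$-sub-Gaussian, since $h^2\le2K$.

*The posterior.* Put $g=n^{-1/2}\sum_ix_i\in\mathbb R^N$, so that
$$\omega\sqrt n\,gen(\theta,D)=\langle g,\Phi(\theta)\rangle .$$
The index $J=\arg\max_jg_j$ is almost surely unique and is uniformly distributed. Let $\rho_D=N(rz_J,\mathrm{Id})$, which has $KL(\rho_D|\pi)=K$.

Write $\theta=rz_J+\xi$ with $\xi\sim\pi$. The Gaussian tail bound gives
$$\mathbb P\Big(\max_k\langle z_k,\xi\rangle>b\Big)\le\frac{Ne^{-b^2/2}}{b\sqrt{2\pi}}=o(1),\qquad\mathbb P\big(\langle z_J,\xi\rangle<-m^{-2}r\big)=o(1).$$
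Outside these events, $u_J(\theta)\ge h$ and $u_k(\theta)=0$ for $k\ne J$. Then $\Phi_J(\theta)=(1-\gamma)h$, the other coordinates of $\Phi(\theta)$ vanish, and $\Phi(\xi)=0$.

In particular, $\theta$ determines $J$ with probability $1-o(1)$. Fano's inequality gives $I=I(\theta;J)=(1-o(1))\log N=(1+o(1))\tau^2K$. This proves item 2 for large $C$.

*The gap.* On the exceptional events, use $|\langle g,\Phi\rangle|\le\sqrt m\,h\|g\|_\infty$. This gives
$$\big|\omega\sqrt n\,gen(\rho_D,D)-(1-\gamma)h\,g_J\big|+\big|\omega\sqrt n\,gen(\pi,D)\big|\le o(1)\,h\|g\|_\infty .$$
Since $\mathbb E\|g\|_\infty\le\sqrt{2\log(2N)}=O(b)$, the right side is $o(K)$ in mean, and hence in probability.

By (5), $\m@@\mathbb P(g_1>(1-\gamma)b)\ge e^{-(1-\gamma)b^2/2}$. The coordinates of $g$ are independent, so
$$\mathbb P\big(g_J\le(1-\gamma)b\big)\le\exp\{-e^{\gamma b^2/2}\}=o(1).$$
As $g_J\ge g_1$ and $\mathbb E|g_1|\le1$, we also have $\mathbb Eg_J\ge(1-\gamma-o(1))b$.

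Thus, in expectation and with probability $1-o(1)$, both quantities in item 3 are at least
$$\frac{(1-\gamma)^2bh-o(K)}{\omega\sqrt n}=\left[\frac{(1-\gamma)^2}{\omega}\,2\tau(1-\tau-2m^{-2})-o(1)\right]\frac K{\sqrt n}.$$
Choosing first $m$ and then $C$ large proves item 3. ∎

### Proof of the lower bound in Remark 9

Keep the vectors $z_j$ and the functions $u_j$ above, with $\tau=\frac12$. Let $X$ be uniform on $\{\pm1\}^N$, and put
$$\bar u_j=\min\{u_j,h\},\qquad\Phi_j=\Big(\bar u_j-\max_{k\ne j}\bar u_k\Big)_+ .$$
At most one $\Phi_j$ is nonzero, and $\|\Phi\|_1\le h$. The function $\langle x,\Phi(\cdot)\rangle$ is continuous and piecewise affine, with gradients of the form $0$, $\pm z_j$ or $\pm(z_j-z_k)$. Hence
$$\ell(\theta,x)=\frac{h-\langle x,\Phi(\theta)\rangle}{\sqrt{2+2m^{-2}}}$$
is nonnegative and 1-Lipschitz, with constant population risk.

Use the same posterior, breaking ties in $J$ by the smallest index. Outside the exceptional events we now have $\Phi_J=h$, and the estimate of the gap is otherwise unchanged. It gives
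$$\frac{bh-o(K)}{\sqrt{(2+2m^{-2})\,n}} .$$
Since $bh/K\to\frac12$ as $m\to\infty$, the coefficient of $K/\sqrt n$ tends to $\frac1{2\sqrt2}$. ∎
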